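# Continuously varying exponents in the solution space of critical random (2+p)-XOR-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the satisfiable version of random $(2+p)$-XOR-SAT for $0<p<1/4$, where the transition is continuous, at the critical density and just below it. Let $a\in(0,1/2)$ solve $\Gamma(1-a)^2/\Gamma(1-2a)=3p/(1-p)$. We prove that at the critical point the number of variables that must be flipped at once in order to connect all solutions is $N^{\min(1,\,1/(3a))+o(1)}$ with high probability. We also find the exponent governing the number of clusters at smaller step sizes. For $p>p^*=0.18577\ldots$ the solutions split into clusters at linear Hamming distance from each other. This already happens at distance $N^{-a+o(1)}$ below the critical point, before any hyper-loop contains a 3-clause. The shift exponent $1/a$ of this clustering transition takes every value in $(3,\infty)$.

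## I. INTRODUCTION

Random sparse systems of linear equations modulo two, known as random XOR-SAT, are among the best understood constraint satisfaction problems. Gaussian elimination solves them, yet they share a threshold and a clustered phase with random K-SAT. By mixing clauses of two lengths, as was done for SAT in [1], one can pass from a continuous transition to a discontinuous one within a single model.

Leone, Ricci-Tersenghi and Zecchina [2] studied the mixture with a fraction $p$ of 3-clauses and $1-p$ of 2-clauses, and found a continuous transition for $p\le 1/4$. From simulations of the satisfiability probability they concluded that for $p<1/4$ the exponents are those of the random graph, with $\nu=3$. They placed the breaking of ergodicity at $p>1/4$, and proposed that in that range each $p$ might have its own universality class. Goldschmidt [3] later gave rigorous support to the first conclusion: for $p<1/4$, the exploration of the critical Poisson hyper-graph by unit propagation has the random graph scale $N^{2/3}$.

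The geometry of the solutions has mainly been studied for pure $k$-XOR-SAT with $k\ge3$. There, clusters appear together with an extensive 2-core [4]. At fixed density below that point, steps of polylogarithmic size connect all solutions, while above it the clusters are at linear distance [5]. Gao and Molloy [6] entered the critical region. They showed that steps of size $N^{O(z)}$ suffice at distance $N^{-z}$ below the clustering threshold, for $z<1/2$. At the same distance above it, for small $z$, the step size needed inside a cluster is $N^{\Theta(z)}$. They did not determine the constants in these exponents.

Montanari and Semerjian [7] studied the smallest rearrangement that flips a given variable, using a recursion on trees. For $k\ge3$, a scaling argument led them to an equation of the form $\Gamma(1-a)^2/\Gamma(1-2a)=\text{const}$. The same equation governs the exponents of mode-coupling theory, including those along the continuous line of its $F_{12}$ model [8]. The recursion and the form of the equation used below come from these works.

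Here we prove upper and lower bounds with matching exponents for finite instances of the mixed model with $0<p<1/4$. They show that the reduction to $p=0$ found in [2] cannot be extended to the solution space: every $p$ in this range has its own exponents. A continuous family of universality classes, as envisaged in [2], therefore exists, on the other side of $p=1/4$ and for different observables. Moreover, macroscopic clustering needs neither a discontinuous transition nor a hyper-loop containing a 3-clause.

## II. MODEL DEFINITION AND MAIN RESULTS

Take $N$ variables $\sigma_i\in\mathbb F_2$. Choose uniformly and independently a set of $M_2=(1-p)\gamma N$ pairs and a set of $M_3=p\gamma N$ triples, ignoring integer parts. Each of these clauses requires its variables to sum to zero. This is the satisfiable, or ferromagnetic, model of [2], and its solutions form a vector space $\mathcal S$. Any other satisfiable choice of right-hand sides on the same hyper-graph gives a translate of $\mathcal S$. A *hyper-loop* is a nonempty set of clauses covering every variable an even number of times.

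Join two solutions if they differ in at most $\ell$ variables. The resulting *clusters* are the cosets of the space $\mathcal S_\ell$ spanned by the solutions of Hamming weight at most $\ell$. Put
$$\Sigma(\ell)=\dim\mathcal S-\dim\mathcal S_\ell,\qquad D=\min\{\ell:\Sigma(\ell)=0\}.$$
There are $2^{\Sigma(\ell)}$ clusters, at mutual distances greater than $\ell$, and $D$ is the smallest step size that connects all solutions.

For $0<p<1/4$ set
$$\gamma_c=\frac1{2(1-p)},\qquad \kappa=\frac{3p}{1-p},\qquad \lambda(b)=\frac{\Gamma(1-b)^2}{\Gamma(1-2b)} .$$
Here $\gamma_c$ is the critical density of [2], and $0<\kappa<1$. Since the digamma function is increasing, $\lambda$ decreases strictly from 1 to 0 on $(0,1/2)$. Define $a=a(p)$ by
$$\lambda(a)=\kappa. \tag{1}$$
Throughout the paper,
$$\gamma=(1-\epsilon)\gamma_c,\qquad 0\le\epsilon=\epsilon(N)\to0,\qquad \mu=\max(\epsilon,N^{-1/3}).$$
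We write "whp" for "with probability tending to one".

**Theorem 1.** *Fix $0<p<1/4$ and $\delta>0$. There is $c_0=c_0(p,\delta)\in(0,1)$ such that the following statements hold.*

*(a) If $\ell=\ell(N)\to\infty$ and $\ell\le\min(c_0N,\ \mu^{-1/a+\delta})$, then whp*
$$N\ell^{-3a-\delta}\le\Sigma(\ell)\le N\ell^{-3a+\delta}.$$

*(b) Whp, $D\le N^{\delta}\mu^{-1/a}$.*

*(c) If $\epsilon\ge N^{-1/3+\delta}$, then whp no hyper-loop contains a 3-clause.*

For $p=0$, $\Sigma(\ell)$ counts the components of a random graph that are larger than $\ell$, and the corresponding value is $a=1/2$. As $p$ grows, $a$ passes through $1/3$ at
$$p^*=\frac{\lambda(1/3)}{3+\lambda(1/3)}=0.18577\ldots$$

**Corollary 2.** *Let $0<p<1/4$ and $\epsilon=N^{-z}$ with $z>0$, where $z=\infty$ means $\epsilon=0$. Then*
$$\frac{\log D}{\log N}\to\min\Big\{1,\ \frac za,\ \frac1{3a}\Big\}\quad\text{in probability}.$$
*If $p>p^*$ and $z>a$, then for every small $\delta>0$ the solutions whp fall into at least $2^{N^{1-3a-\delta}}$ clusters at mutual distances greater than $c_0N$.*

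The corollary follows from (b), from $D\le N$, and from (a) with the largest allowed $\ell$. It shows that $D$ reaches its critical exponent at distance $N^{-1/\nu_{\rm cl}}$ below $\gamma_c$, where
$$\nu_{\rm cl}=\max(3,\,1/a).$$
For $p>p^*$ and $a<z<1/3$, linearly separated clusters coexist with statement (c). Some values are:

| $p$ | $\to0$ | 0.1387 | 0.1858 | 0.2202 | 0.2464 |
|---|---|---|---|---|---|
| $a$ | 1/2 | 2/5 | 1/3 | 1/4 | 1/10 |
| exponent of $D$ at $\gamma_c$ | 2/3 | 5/6 | 1 | 1 | 1 |
| $\nu_{\rm cl}$ | 3 | 3 | 3 | 4 | 10 |

The mechanism is a scale invariance. Let $G$ be the graph of the 2-clauses, which has mean degree $1-\epsilon$. A *component* will always mean a connected component of $G$. A solution is constant on each component $C$, and we say that it *flips* $C$ if its value there is 1. At criticality there are of order $Ns^{-3/2}$ components of size about $s$, and the number of 3-clauses joining three of them has the same order. The 3-clauses thus act with equal strength at every scale, and their effect accumulates into an exponent.

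In the proofs we draw the triples as independent uniform elements of $[N]^3$. With probability bounded away from zero, they are distinct sets of three distinct indices. Conditioning on this recovers the model, so whp statements carry over. Implied constants may depend on parameters fixed earlier, but not on $N$ or on the scale.

## III. LEAF REMOVAL ANALYSIS: UPPER BOUNDS

### A. Sizes of the components

Let $V$ be the total progeny of a Poisson(1) branching process, and put
$$T(s)=\mathbb P(V\ge s)\sim\sqrt{2/(\pi s)}.$$
Let $Z(s)$ be the number of variables in components of size at least $s$. The following estimates are of a standard kind (see [9]).

**Lemma 3.** *Fix $\zeta>0$. Whp:*

*(i) if $s_N=o(N^{2/3})$, then $Z(s)\le(1+\zeta)NT(s)$ for all $s\le s_N$;*

*(ii) if $s_N=o(\mu^{-2})$, then $Z(s)\ge(1-\zeta)NT(s)$ for all $s\le s_N$;*

*(iii) every component has size at most $\mu^{-2}\log^2N$.*

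*Proof.* By monotonicity we may replace $G$ by the binomial graph $G(N,c/N)$. In the three parts we take $c=1+N^{-2/5}$, $c=1-\epsilon-N^{-2/5}$ and $c=1-\epsilon+N^{-2/5}$ respectively. Write $C(v)$ for the component of $v$. We use the known bound $\mathbb E|C(v)|=O(N^{1/3})$, valid for $c\le1+N^{-1/3}$ [10].

For (i) and (ii), $\mathbb P(|C(v)|\ge s)$ lies between the corresponding probabilities for branching processes with offspring laws $\mathrm{Bin}(N-s,c/N)$ and $\mathrm{Bin}(N,c/N)$. Each of their means $c'$ satisfies $|c'-1|\sqrt{s_N}\to0$.

With Poisson$(c')$ offspring, the probability of total progeny $k\le s_N$ is
$$\mathbb P(V=k)\,c'^{\,k-1}e^{-k(c'-1)}=\mathbb P(V=k)\big[1+O(|c'-1|+k(c'-1)^2)\big].$$
Summing over $k<s$ shows that the tail is $T(s)+o(s^{-1/2})$. Replacing Poisson by binomial offspring changes this by $O(\sqrt s/N)$, because $O(\sqrt s)$ individuals are examined on average before the event is decided. Hence $\mathbb EZ(s)=(1+o(1))NT(s)$ uniformly.

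Conditioning on the component of one vertex gives
$$\operatorname{Var}Z(s)\le N\,\mathbb E|C(v)|=O(N^{4/3}).$$
By Chebyshev's inequality, a fixed relative deviation has probability $O(sN^{-2/3})$. These probabilities sum to $o(1)$ over a fine geometric grid of values of $s$, and monotonicity covers the values in between.

For (iii) with $\epsilon\le N^{-1/3}$, a component of size at least $s$ exists with probability at most $N\,\mathbb E|C(v)|/s^2$. For larger $\epsilon$, use the Chernoff bound $\mathbb P(|C(v)|>s)\le e^{-s\epsilon^2/8}$ and a union bound. ∎

In the range of (i) it follows that
$$\#\{C:|C|\ge s\}=O(Ns^{-3/2}),\qquad \sum_{|C|\le s}|C|^2\le\sum_{j\le s}Z(j)=O(N\sqrt s). \tag{2}$$

### B. A schedule for the costs

We shall remove leaves roughly in order of their cost, following a deterministic schedule. Fix $0<b<a$, so that $\kappa<\lambda(b)<1$. Choose $\rho>\kappa/2$ and $r$ such that
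$$\sqrt{2\rho/\lambda(b)}<r<\kappa/(2\rho). \tag{3}$$
This is possible for $\rho$ close to $\kappa/2$, and it forces $2\rho<1$. Given $V$, let $(u_i)$ be a Poisson process of rate $\rho V$ on $(0,1)$.

**Lemma 4.** *There are constants $A,B\ge1$ and a nonincreasing function $f:(0,1]\to[1,\infty)$ with the following properties. First, $f(u)\le Au^{-1/(2b)}$, with equality for small $u$. Second, for all $0<\theta\le1$,*
$$\mathbb P\Big(V>B/\theta\ \text{ or }\ V+\sum_i f(u_i)>f(\theta)\Big)\le r\sqrt\theta .$$

*Proof.* Let $g(t)=1-\mathbb Ee^{-tV}$. The branching equation $1-g=e^{-t-g}$ gives $g(t)\le\sqrt{2t}$, and $g(t)\sim\sqrt{2t}$ as $t\to0$. Choose $r_1$ with $\sqrt{2\rho/\lambda(b)}<r_1<r$. Then choose $B$ so that $\mathbb P(V>B/\theta)\le(r-r_1)\sqrt\theta$ for all $\theta$. It remains to bound the probability of the second event by $r_1\sqrt\theta$.

We use Karamata's theorem in the following form [11, Cor. 8.1.7]. For $X\ge0$ and $0<e<1$, one has $1-\mathbb E\exp(-tX)\sim Lt^e$ as $t\to0$ if and only if $\mathbb P(X>y)\sim Ly^{-e}/\Gamma(1-e)$ as $y\to\infty$.

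Let $X^*=V+\sum_iu_i^{-1/(2b)}$. For uniform $U$, the variable $U^{-1/(2b)}$ has tail $y^{-2b}$. Hence
$$1-\mathbb Ee^{-tX^*}=g\Big(t+\rho\big(1-\mathbb Ee^{-tU^{-1/(2b)}}\big)\Big)\sim\sqrt{2\rho\,\Gamma(1-2b)}\;t^b ,$$
and so $\mathbb P(X^*>y)\sim\sqrt{2\rho/\lambda(b)}\,y^{-b}$. There is therefore $\theta^\circ\in(0,1)$ such that
$$\mathbb P\big(X^*>\theta^{-1/(2b)}\big)\le r_1\sqrt\theta\qquad(\theta\le\theta^\circ). \tag{4}$$

For the remaining range, choose $q<1$ with $2\rho<r_1^2q$, and $m$ with $q^m\le\theta^\circ$. We define $f=f_i$ on $(q^{i+1},q^i]$ successively for $i=0,\dots,m-1$. The probability that some point lies in $(0,q^i]$ is
$$g(\rho q^i)\le\sqrt{2\rho q^i}<r_1\sqrt{q^{i+1}}.$$
If no point does, then $V+\sum_j f(u_j)$ is finite and involves only values of $f$ already chosen. A sufficiently large $f_i$, at least 1 and at least the earlier values, thus gives the required bound on $(q^{i+1},q^i]$.

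Finally, put $A=f_{m-1}$ and $f(u)=Au^{-1/(2b)}$ for $u\le q^m$. Then $V+\sum_i f(u_i)\le AX^*$, so (4) covers $\theta\le q^m$. ∎

### C. The removal procedure

Call an occurrence of a variable in a 3-clause a *leg*. The $3M_3$ legs sit on independent uniform variables, and the 3-clauses form an independent uniform partition of the legs into triples. We reveal this partition by the cut-off line method of Kim and of Janson and Luczak [12].

Give each leg $h$ an independent label $u_h$, uniform in $(0,1)$. Since $3M_3/N\to\kappa/2<\rho$, we can arrange that whp the labelled legs are contained in a Poisson process of rate $\rho$ on $(0,1)$ at each variable. All the counts of legs and costs bounded below increase when legs are added. We therefore estimate them for the Poisson legs, conditionally on a graph $G$ satisfying Lemma 3.

A leg $h$ on a component $C$ is *blocked at $\theta$* if $u_h<\theta$ and
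$$|C|>B/\theta\qquad\text{or}\qquad |C|+\sum_{h'\text{ on }C,\ h'\ne h}f(u_{h'})>f(\theta).$$
The number $\mathrm{Bl}(\theta)$ of blocked legs is nondecreasing in $\theta$.

Initially all legs are *live*, the cut-off is $\theta_0=1$, and $\phi_C\in\mathbb F_2^N$ is the indicator vector of $C$. Step $k=0,1,\dots$ is as follows.

1. Take the first live leg, in a fixed order, that is not blocked at $\theta_k$. Declare its component $C$ a *pivot*.
2. Form a clause from this leg and the two other live legs with the largest labels. Let $C'$ and $C''$ be their components, and let $\theta_{k+1}$ be the smaller of their two labels.
3. Kill the three legs. Add $\phi_C$ to $\phi_{C'}$ and to $\phi_{C''}$.

Given a target $\theta_*$, we stop as soon as the cut-off is at most $\theta_*$.

A leg sharing its component with another live leg $h'$ is blocked, because $f(u_{h'})\ge f(\theta_k)$. So the chosen leg is the only live leg of its pivot, and the choice does not depend on the values of the live labels. Given the past, these labels remain independent and uniform on $(0,\theta_k)$. Each clause is thus completed by a uniform pair of live legs, as it should be. When we stop, the *remaining clauses* are a uniform partition of the live legs.

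Each step performs the substitution $\sigma_C=\sigma_{C'}+\sigma_{C''}$, as in the construction of sparse bases in [5]. By induction,
$$(y_C)\longmapsto\sum_{C\text{ not a pivot}}y_C\,\phi_C \tag{5}$$
is an isomorphism from the solutions of the remaining clauses onto $\mathcal S$. The image takes the value $y_C$ on every non-pivot component $C$.

Also by induction, a non-pivot component satisfies
$$|\phi_C|\le|C|+\sum_{\text{killed }h\text{ on }C}\min\big(f(u_h),f(\theta_*)\big).$$
Indeed, this bound shows that the pivot of step $k$ has $|\phi_C|\le f(\theta_k)\le f(\theta_*)$, and the other two legs killed in that step have labels below $\theta_k$. Consequently
$$|\phi_C|\le|C|+f(\theta_*)\,w_C,\qquad w_C=\sum_{h\text{ on }C}\min\Big(\frac{f(u_h)}{f(\theta_*)},1\Big). \tag{6}$$
For small $\theta_*$ we have $\mathbb Ew_C=O(|C|\theta_*)$, because $1/(2b)>1$.

**Lemma 5.** *Suppose $\theta_*\to0$ and $N\theta_*^{3/2}\to\infty$. Whp an unblocked live leg is available at every step, and the procedure stops with $(1+o(1))\frac\kappa2N\theta_*^{3/2}$ live legs.*

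*Proof.* If no unblocked live leg exists, continue with the first live leg. Before step $k$ there are $L_k=3M_3-3k$ live legs, and
$$\log\frac1{\theta_k}=\sum_{i<k}\Big(\frac{E_i}{L_i-1}+\frac{E_i'}{L_i-2}\Big),$$
where the $E_i,E_i'$ are independent standard exponential variables. The mean is $\frac23\log(L_0/L_k)+O(1/L_k)$ and the variance is $O(1/L_k)$. Kolmogorov's maximal inequality gives, whp,
$$L_k=(1+o(1))\tfrac\kappa2N\theta_k^{3/2} \tag{7}$$
uniformly as long as $L_k\ge(N\theta_*^{3/2})^{1/2}$. This range includes the stopping time.

Let $\theta_*\le\theta\le1$. Let $P_\theta(s)$ be the probability that a leg with label below $\theta$, added to a component of size $s$, is blocked at $\theta$. This function is nondecreasing in $s$ and equals 1 for $s>B/\theta$. The Mecke formula, summation by parts, Lemma 3(i) and Lemma 4 give
$$\mathbb E\,\mathrm{Bl}(\theta)=\rho\theta\sum_C|C|P_\theta(|C|)\le(1+\zeta)\rho\theta N\,\mathbb EP_\theta(V)\le(1+\zeta)\rho rN\theta^{3/2}.$$

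Different components contribute independently. Those larger than $B/\theta$ contribute Poisson variables. Any other component contributes at most its number of labels below $\theta$, so the second factorial moment of its contribution is at most $(\rho\theta|C|)^2$. By (2),
$$\operatorname{Var}\mathrm{Bl}(\theta)=O(N\theta^{3/2}).$$

Apply Chebyshev's inequality at the points $\theta=(1+\zeta)^{-i}\ge\theta_*$. The failure probabilities sum to $O(1/(N\theta_*^{3/2}))$. By monotonicity, whp
$$\mathrm{Bl}(\theta)\le(1+\zeta)^4\rho rN\theta^{3/2}\qquad\text{for all }\theta\in[\theta_*,1].$$
Since $\rho r<\kappa/2$, for small $\zeta$ this is less than (7) at $\theta=\theta_k$. Hence some live leg is always unblocked. ∎

### D. The upper bounds of Theorem 1

*Upper bound in (a).* Take $b<a$ with $3b>3a-\delta$, and define $\theta_*$ by $3A\theta_*^{-1/(2b)}=\ell$. Since $\ell\le N^{1/(3a)}$, we have $N\theta_*^{3/2}\asymp N\ell^{-3b}\to\infty$, so Lemma 5 applies.

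Consider a non-pivot component with no live leg, with $|C|\le1/\theta_*$ and with $w_C\le2$. By (5) and (6), $\phi_C$ is a solution of weight at most $3f(\theta_*)=\ell$. Therefore $\Sigma(\ell)$ is at most the number of other non-pivot components.

By Lemma 5 and (2), there are $O(N\theta_*^{3/2})$ components that have a live leg or have $|C|>1/\theta_*$. The terms of $w_C$ are at most 1, so $w_C>2$ forces the sum of their products over ordered pairs of distinct legs to exceed 2. That sum has mean $(\mathbb Ew_C)^2=O(|C|^2\theta_*^2)$. By (2), the expected number of components with $|C|\le1/\theta_*$ and $w_C>2$ is also $O(N\theta_*^{3/2})$. Markov's inequality finishes the proof.

*Parts (b) and (c).* Fix a small $\eta\in(0,\delta)$ and take
$$\theta_*=\max(\epsilon^2N^{-\eta},\,N^{-2/3+\eta}),\qquad\text{so that}\quad \mu^2N^{-\eta}\le\theta_*\le\mu^2N^\eta .$$
By Lemma 3(iii), $|C|\theta_*\le N^\eta\log^2N$ for all $C$. A Chernoff bound gives $w_C\le N^{2\eta}$ for all $C$ whp, and hence $|\phi_C|\le2N^{2\eta}f(\theta_*)$.

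The remaining clauses form a hyper-graph on the non-pivot components. Its solutions are spanned by solutions supported on single connected pieces. We claim that whp every piece contains $O(N^{3\eta/2})$ components.

If $\epsilon\le N^{-1/3+\eta}$, the claim follows from Lemma 5, since only $O(N^{3\eta/2})$ legs are live.

Otherwise $\theta_*=\epsilon^2N^{-\eta}$ and $|C|\theta_*\le1$ for all $C$. Let $d_C$ be the number of live legs on $C$, and put $L=\sum_Cd_C\asymp N\theta_*^{3/2}$. Live legs have labels below $\theta_*$, so whp $d_C\le\log N$ for all $C$. By Lemma 3(iii) and (2), $\sum_C|C|^2=O(N\epsilon^{-1}\log N)$. The expected number of ordered pairs of such labels on a common component is thus $O(\theta_*^2N\epsilon^{-1}\log N)$. By Markov's inequality, whp
$$\sum_Cd_C(d_C-1)\le N^{-\eta/4}L .$$

For fixed $k$, any $k$ given disjoint pairs of live legs lie in $k$ distinct clauses with probability $O(L^{-k})$. Hence the expected number of cycles through $k$ components is $O(N^{-k\eta/4})$. Likewise, the expected number of paths with $k$ interior components is $O(LN^{-k\eta/4})$, which tends to zero for $k>4/\eta$. So whp every piece is a tree of bounded diameter, and contains $(\log N)^{O(1)}$ components. This proves the claim.

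By (5), whp
$$D\le N^{4\eta}f(\theta_*)\le AN^{4\eta+\eta/(2b)}\mu^{-1/b}.$$
Taking $b$ close to $a$ and $\eta$ small proves (b).

Under the hypothesis of (c) the remaining clauses form a forest, so they too can be removed leaf by leaf. This orders all the 3-clauses in such a way that each has a leg whose component carries no other leg of that clause or of a later one. Suppose a hyper-loop contained a 3-clause, and take the first such clause in this order. The corresponding component would be covered an odd number of times in total, since each 2-clause covers it zero or two times. This contradiction proves (c). ∎

The procedure gives one more fact, which we need for the lower bound.

**Lemma 6.** *There is $c_*=c_*(p)\in(0,1)$ with the following property. Let $s\to\infty$ with $s=o(\mu^{-2})$, and let $n(s)$ be the number of components with size in $[s,2s)$. Whp $n(s)\ge Ns^{-3/2}/10$, and the restriction of $\mathcal S$ to these components has dimension at least $c_*n(s)$.*

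*Proof.* The first claim follows from $n(s)\ge(Z(s)-Z(2s))/(2s)$ and Lemma 3.

For the second, run the procedure with $b=a/2$ and $\theta_*=B/s$. Live legs on components of size at least $s$ are blocked throughout, so none of these components becomes a pivot. Each of the $n(s)$ components independently has no Poisson label below $\theta_*$, with probability at least $e^{-2\rho B}\ge e^{-B}$. Such components end with no live leg, so by (5) their values can be prescribed freely. Take $c_*=e^{-B}/2$. ∎

## IV. EXPANSION ANALYSIS: LOWER BOUND

We now show that flipping a large component forces many smaller ones to be flipped, at every scale down to a constant. A calculation on a tree is not enough for this, because the forced sets may overlap and cancel. We use the tree only across a bounded range of scales. Different ranges are then connected through a small reserve of clauses, by an expansion argument of the kind used for expander codes [13].

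Fix $\beta\in(a,1/2)$. Choose $\kappa_0$ with $\lambda(\beta)<\kappa_0<\kappa$, and put
$$\kappa_1=(\kappa-\kappa_0)/2,\qquad \pi_0=1-c_*/4 .$$
Since $M_3/N\to\kappa/6$, we can arrange that whp the 3-clauses contain two independent uniform Poisson processes on $[N]^3$, both independent of $G$. These are the *bulk*, with mean size $\kappa_0N/6$, and the *reserve*, with mean size $\kappa_1N/6$.

### A. The limiting tree

Let $\Pi(dt)=(2\pi)^{-1/2}t^{-3/2}dt$ on $(0,\infty)$. Then
$$\Pi[t,\infty)=\sqrt{2/(\pi t)},\qquad \int(1-e^{-vt})\,\Pi(dt)=\sqrt{2v}. \tag{8}$$

Consider the following random tree. A node of type $t>0$ has pairs of children, whose types form a Poisson process of intensity $\frac{\kappa_0}2\,t\,\Pi(dt')\Pi(dt'')$. A node together with one pair of its children is a *clause*. Nodes with type in $[1,2)$ are *marked* independently with probability $\pi_0$, and no other node is marked. Following [7], define
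$$X_0(v)=\mathbf 1\{v\text{ is marked}\},\qquad X_{n+1}(v)=X_0(v)+\sum_{(v',v'')}\min\big(X_n(v'),X_n(v'')\big),$$
where the sum is over the pairs of children of $v$. These variables increase with $n$. Write $\mathbb P_t$ for the law with a root of type $t$, and set
$$F_n(z)=\int\mathbb P_t(X_n>z)\,\Pi(dt),\qquad F=\lim_nF_n .$$

**Lemma 7.** *There are arbitrarily large $y$ with $F(y)>y^{-\beta}$.*

*Proof.* For a root of type $t$, the positive terms of the sum defining $X_{n+1}$ form a Poisson process. The mean number of terms exceeding $z$ is $\frac{\kappa_0}2tF_n(z)^2$. By (8),
$$F_{n+1}(0)\le\Pi[1,2)+\sqrt{\kappa_0}\,F_n(0),$$
so $F$ is bounded. Also $F\ge\pi_0\Pi[1,2)>0$ on $[0,1)$.

Write $\widehat F(\tau)=\int_0^\infty e^{-\tau z}F(z)\,dz$. Dropping the term $X_0$ gives
$$\mathbb E_te^{-\tau X_{n+1}}\le\exp\Big(-\frac{\kappa_0}2\,t\,\tau\,\widehat{F_n^2}(\tau)\Big).$$
Subtract both sides from 1 and integrate against $\Pi$. By (8), $\tau\widehat F_{n+1}(\tau)\ge\big(\kappa_0\tau\widehat{F_n^2}(\tau)\big)^{1/2}$. By monotone convergence,
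$$\tau\,\widehat F(\tau)^2\ge\kappa_0\,\widehat{F^2}(\tau)\qquad(\tau>0). \tag{9}$$

Suppose that $F(z)\le z^{-\beta}$ for all large $z$. Choose $b<\beta$ with $\lambda(b)<\kappa_0$. Then
$$I=\int_0^\infty F(z)^2z^{2b-1}\,dz$$
is positive and finite. As in the proof of Hilbert's inequality, Cauchy–Schwarz gives
$$\widehat F(\tau)^2\le\Gamma(1-b)\,\tau^{b-1}\int_0^\infty e^{-\tau z}z^bF(z)^2\,dz .$$
Insert this in (9), multiply by $\tau^{-2b}$ and integrate over $\tau>0$. The result is
$$\Gamma(1-b)^2I\ge\kappa_0\,\Gamma(1-2b)\,I .$$
This says that $\lambda(b)\ge\kappa_0$, a contradiction. ∎

Choose $\Delta\ge2$ such that $\mathbb P(\mathrm{Poisson}(\kappa_1\Delta/6)\ge3)\ge\pi_0$. Then fix a large $y$ as in Lemma 7, and define $\Lambda$ and $\beta'$ by
$$\Lambda=\Delta\,y^{2\beta}=y^{2\beta'} .$$
Taking $\beta$ close to $a$ and then $y$ large, we may assume that
$$3\beta'<3a+\delta,\qquad \beta'(1/a-\delta)<1 . \tag{10}$$

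Prune from the tree all pairs of children containing a type outside $[\alpha,1/\alpha]$. Call the root *certified* if, in the pruned tree, $X_n>y$ and every node up to depth $n$ lies in at most $Q$ clauses. By monotone convergence we can fix $n$, $\alpha\in(0,1/2)$ and $Q$ so that
$$\int_\alpha^{1/\alpha}\mathbb P_t(\text{certified})\,\Pi(dt)>y^{-\beta}. \tag{11}$$

### B. Certified components

Let $s_0$ be a large constant, and put
$$s_j=s_0\Lambda^j,\qquad K_j=Ns_j^{-3/2}.$$
We consider $0\le j\le J$, where $J=J(N)$ satisfies $s_J=o(\mu^{-2})$. Then $K_J\to\infty$ and $\sum_{j\le J}1/K_j\to0$. A component is at *level* $j$ if its size lies in $[s_j,2s_j)$. The levels are disjoint because $\Lambda\ge2$.

Give each component a uniform variable $U_C\in(0,1)$, independently of the others and of the bulk. Call $C$ *marked* if $U_C\le\pi_0$.

Let $H_j$ be the hyper-graph whose vertices are the components with size in $[\alpha s_j,s_j/\alpha]$. Its edges are the bulk clauses having all three legs on such components. A vertex of $H_j$ is *$j$-certified* if its ball of radius $n$ is a tree, all vertices of the ball have degree at most $Q$ in $H_j$, and $X_n>y$ at its root. In computing $X_n$, the marked nodes are the marked components of level $j$.

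Put $R=(2Q+1)^n$. The definition has two consequences.

**(F1)** A solution that flips a $j$-certified component flips more than $y$ marked components of level $j$ in its ball. Indeed, a flipped node forces a flip in each of its pairs of children, and the subtrees below different pairs are disjoint. Induction on the depth gives at least $X_n$ flipped marked nodes.

**(F2)** The ball of a $j$-certified component contains at most $R$ components. Any component lies in at most $R$ such balls, since it is joined to their centres by paths of length at most $n$ through vertices of degree at most $Q$.

**Lemma 8.** *If $s_0$ is large enough, then whp, for every $j\le J$, the number $W_j$ of variables in $j$-certified components is at least $Ns_j^{-1/2}y^{-\beta}$.*

*Proof.* Consider the measures
$$\Pi_j=\frac{\sqrt{s_j}}N\sum_C|C|\,\delta_{|C|/s_j},\qquad\text{restricted to }[\alpha,1/\alpha].$$
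By Lemma 3, taking $s_0$ large makes their distribution functions whp uniformly as close as we wish to that of $\Pi$ on the same interval, simultaneously for all $j\le J$. Condition on such a graph $G$.

Explore the ball of a component of size $ts_j$. The component can occupy any of three positions in a clause. So, apart from repeated components, the rescaled sizes of its neighbouring pairs have intensity
$$3\cdot\frac{\kappa_0N}6\cdot\frac{ts_j}N\cdot\frac{\Pi_j(dt')}{\sqrt{s_j}}\cdot\frac{\Pi_j(dt'')}{\sqrt{s_j}}=\frac{\kappa_0}2\,t\,\Pi_j(dt')\Pi_j(dt'').$$
The total intensity is bounded, and each component has $\Pi_j$-mass $O(1/K_j)$. Thus repetitions within depth $n+1$ have probability $o(1)$, and the ball can be coupled with the pruned tree built from $\Pi_j$.

Couple the types of this tree with those of the tree built from $\Pi$, by quantiles. Except with arbitrarily small probability, the two trees then have the same shape and the same marks up to depth $n+1$. By (11), there is $\zeta>0$ such that
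$$\mathbb EW_j\ge(1+\zeta)Ns_j^{-1/2}y^{-\beta}$$
for all $j\le J$, once $s_0$ and $N$ are large.

Suppose that adding one clause, or changing one mark, alters the status of a component. That component is certified either before or after the change, and its ball in that configuration meets the change. By (F2), $W_j$ changes by at most $6Rs_j/\alpha$. The hyper-graph $H_j$ has $O(K_j)$ vertices and $O(K_j)$ expected edges. The Efron–Stein inequality, in its Poisson form for the clauses, gives $\operatorname{Var}W_j=O(K_js_j^2)$.

Since $Ns_j^{-1/2}=K_js_j$, Chebyshev's inequality bounds the failure probability at level $j$ by $O(1/K_j)$. Summing over $j$ proves the lemma. ∎

### C. Linking consecutive scales

Let $C$ be at level $j$, with $1\le j\le J$. A *link* of $C$ is a reserve clause whose first variable is in $C$ and whose other two variables are in $(j-1)$-certified components. Given $G$, the bulk and the marks of the lower levels, the number of links is Poisson. On the event of Lemma 8 its mean is
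$$\frac{\kappa_1}6\,|C|\Big(\frac{W_{j-1}}N\Big)^2\ge\frac{\kappa_1}6\,\Lambda y^{-2\beta}=\frac{\kappa_1\Delta}6 .$$

We couple the reserve with the marks, generating it level by level for increasing $j$. The number of links of $C$ is taken to be the upper $U_C$-quantile of its Poisson law. The positions of the links, and all other reserve clauses, use fresh randomness. The variable $U_C$ is independent of everything used at lower levels. So the reserve has the correct law, and is independent of $G$ and the bulk.

On the event of Lemma 8, every marked component of level $j\ge1$ now has at least three links. We keep the first three. Given $G$, the bulk and all the $U_C$, their second and third variables are independent and uniform among the $W_{j-1}$ allowed ones.

For a solution $\sigma$, let $n_j(\sigma)$ be the number of marked components of level $j$ that it flips.

**Lemma 9.** *There is a constant $c_1\in(0,1)$ such that whp, for all $1\le j\le J$ and all $\sigma\in\mathcal S$,*
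$$n_{j-1}(\sigma)\ge y\,\min\big(n_j(\sigma),\lfloor c_1K_j\rfloor\big).$$

*Proof.* Condition on $G$, the bulk and the $U_C$, on the events of Lemmas 3 and 8. Fix a set of $w$ marked components of level $j$, and expose their $3w$ links in a fixed order. Each link comes with two balls in $H_{j-1}$. Call a link *fresh* if both are disjoint from the balls of all earlier links.

By (F2), at most $6wR^2$ certified components have a ball meeting an earlier one. Given the past, a link therefore fails to be fresh with probability at most
$$\frac{12wR^2s_{j-1}}{\alpha W_{j-1}}\le\frac{A_1w}{K_j},$$
for a constant $A_1\ge1$. The probability of fewer than $w$ fresh links is at most $2^{3w}(A_1w/K_j)^{2w}$.

For large $s_0$ there are at most $K_j$ components at level $j$, by Lemma 3. So the probability that some set of size $w$ has fewer than $w$ fresh links is at most
$$\Big(\frac{eK_j}w\Big)^w2^{3w}\Big(\frac{A_1w}{K_j}\Big)^{2w}=\Big(\frac{8eA_1^2w}{K_j}\Big)^w .$$
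With $c_1=1/(16eA_1^2)$, the sum over $1\le w\le c_1K_j$ is $O(1/K_j)$. Hence whp no such set exists at any level.

Given $\sigma$, choose $w=\min(n_j(\sigma),\lfloor c_1K_j\rfloor)$ flipped marked components of level $j$. Each of their links forces at least one of its two certified components to be flipped. At least $w$ of these links are fresh, and balls belonging to different fresh links are disjoint. Now apply (F1). ∎

### D. The lower bound of Theorem 1

Put $c_0=c_1s_0^{-3/2}/4$, which depends only on $p$ and $\delta$. Let $\ell$ be as in Theorem 1(a), and let $J$ be the least integer with $y^J>\ell$. Then $s_J\asymp\ell^{2\beta'}$. By (10), $s_J=o(\mu^{-2})$, so Lemmas 6, 8 and 9 apply.

Suppose that a solution $\sigma$ flips a marked component of level $J$. For large $N$ we have $\lfloor c_1K_j\rfloor\ge c_1K_j/2\ge1$ for every $j\le J$. Iterating Lemma 9 gives
$$|\sigma|\ge n_0(\sigma)\ge\min\Big(y^J,\ \min_{1\le j\le J}\tfrac12c_1y^jK_j\Big).$$
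The sequence $y^jK_j$ is geometric, so its minimum over $0\le j\le J$ is attained at an end. Therefore
$$|\sigma|\ge\min\big(y^J,\tfrac12c_1K_0\big)=\min(y^J,\,2c_0N)>\ell .$$

Every vector of $\mathcal S_\ell$ thus vanishes on the marked components of level $J$. Whp the unmarked components form a fraction at most $c_*/2$ of that level. By Lemma 6, the restriction of $\mathcal S$ to the marked ones has dimension at least $c_*n(s_J)/2$. Using (10) once more,
$$\Sigma(\ell)\ge\frac{c_*}{20}\,Ns_J^{-3/2}\ge N\ell^{-3a-\delta}$$
for large $N$. This completes the proof of Theorem 1. ∎

## V. CONCLUSIONS AND PERSPECTIVES

For $0<p<1/4$ the location of the critical point is fixed by the 2-clauses alone, but the geometry of the solutions near it is not. The number of clusters and the step size needed to connect them follow power laws governed by the solution $a(p)$ of Eq. (1). The continuous line also contains a second special point $p^*$. Beyond it, the solutions split into macroscopically separated clusters before the window of width $N^{-1/3}$ is reached.

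These results concern typical hyper-graphs with satisfiable right-hand sides. They do not determine the window of the satisfiability probability, which is the quantity measured in [2]. The power laws are established up to arbitrarily small errors in the exponents, and the constant $c_0$ is not explicit.

The proof does not cover densities above $\gamma_c$ or the endpoint $p=1/4$, where $a$ vanishes and condition (3) cannot be met. The analogy with mode-coupling theory suggests that logarithmic laws replace the power laws at that endpoint. We leave this as a conjecture.

## References

[1] R. Monasson, R. Zecchina, S. Kirkpatrick, B. Selman and L. Troyansky, Nature **400**, 133 (1999).

[2] M. Leone, F. Ricci-Tersenghi and R. Zecchina, *Phase coexistence and finite-size scaling in random combinatorial problems*, J. Phys. A **34**, 4615 (2001).

[3] C. Goldschmidt, Ann. Probab. **33**, 1573 (2005).

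[4] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. **111**, 505 (2003); S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. **90**, 047205 (2003).

[5] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, Ann. Appl. Probab. **25**, 2743 (2015); D. Achlioptas and M. Molloy, Random Struct. Alg. **46**, 197 (2015).

[6] P. Gao and M. Molloy, *Inside the clustering window for random linear equations*, Random Struct. Alg. **52**, 197 (2018).

[7] A. Montanari and G. Semerjian, J. Stat. Phys. **124**, 103 (2006); G. Semerjian, J. Stat. Phys. **130**, 251 (2008).

[8] W. Götze, *Complex Dynamics of Glass-Forming Liquids* (Oxford University Press, 2009); J. J. Arenzon and M. Sellitto, arXiv:1206.6368.

[9] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 1 (Cambridge University Press, 2017), Chaps. 3–5.

[10] C. Borgs, J. T. Chayes, R. van der Hofstad, G. Slade and J. Spencer, Random Struct. Alg. **27**, 137 (2005); S. Janson and J. Spencer, Combin. Probab. Comput. **16**, 631 (2007).

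[11] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).

[12] J. H. Kim, *Poisson cloning model for random graphs*, Proc. ICM 2006, Vol. III; S. Janson and M. J. Luczak, Random Struct. Alg. **30**, 50 (2007).

[13] M. Sipser and D. A. Spielman, IEEE Trans. Inform. Theory **42**, 1710 (1996).
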